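\documentclass[10pt,journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tht}{\tilde{\theta}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{\LARGE\bf A Short Proof of a Lyapunov Criterion for $\mathcal{L}_2$ State Estimation with Sporadic Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with the main theorem of Ferrante, Gouaisbaut, Sanfelice, and Tarbouriech on observers for globally Lipschitz plants whose output is sampled at intervals lying between two positive bounds. The theorem assumes a two-term storage function with quadratic bounds and a dissipation inequality along flows. It concludes exponential input-to-state stability and, without measurement noise, a prescribed $\mathcal{L}_2$-gain, along with a prescribed decay rate for the unperturbed error. We give a shorter proof under the same assumptions. An explicit function of the sampling timer is subtracted from the storage function. The difference satisfies the same dissipation inequality and, under bounded noise, does not increase at the sampling times. All the estimates then follow by monotonicity, with no summation over past measurements and no auxiliary lemmas.
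\end{abstract}

\section{Introduction}
\subsection{Background}
An observer fed through a network receives the plant output at isolated and irregular times. It may hold the last output error \cite{raff} or predict the output until the next sample arrives \cite{karafyllis}. Ferrante, Gouaisbaut, Sanfelice, and Tarbouriech \cite{FGST} introduced an observer that includes both schemes. Their main result, \cite[Theorem~1]{FGST}, derives stability, convergence speed, and $\mathcal{L}_2$ performance from one Lyapunov assumption, and their design procedures rest on it.\footnote{Numbered items of \cite{FGST} refer to the extended version.}

The obstacle in proving this theorem is measurement noise, which may raise the storage function at every sampling time. In \cite{FGST}, the increments are collected in a discounted sum over past jumps, and a separate lemma bounds that sum by a geometric series. The general theory of input-to-state stability (ISS) offers two other families of arguments. The first one introduces a threshold, balances flows against jumps above it, and splits each solution according to its visits below it; see \cite{HLT} and \cite[Proposition~1]{MYL}. The second one rescales the Lyapunov function by means of a clock so that it also decreases at jumps, and then applies an ISS Lyapunov theorem such as \cite[Proposition~2.7]{cai}; see \cite{LNT,MYL,bachmann}.

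\subsection{Contribution}
We prove \cite[Theorem~1]{FGST} by \emph{subtracting} a function of the timer from the storage function. This removes the noise from the jump inequality and leaves the flow inequality unchanged, so the noisy case is settled by the argument that settles the noise-free one. No series, threshold, tuning parameter, or stability theorem is needed.

The ingredients have precedents. The storage function, the bound on its jumps, and the passage from ordinary to hybrid time are those of \cite{FGST}. The $\mathcal{L}_2$ step is the usual dissipation argument, as in \cite{FGST,nesic}. The closest idea we know of is Briat's use of timer-dependent certificates to bound peak gains of linear positive impulsive systems \cite{briat}; the term we subtract can be read as an explicit scalar certificate of that kind. It also resembles a potential in amortized analysis \cite{tarjan}. Our contribution is the observation that one such term preserves the whole dissipation inequality, and the proof that results.

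Section~\ref{sec:problem} recalls the estimation problem and outlines the idea. Section~\ref{sec:main} contains the proof. Section~\ref{sec:comparison} compares it with the arguments mentioned above.

\smallskip
\noindent{\bf Notation}: We write $|\cdot|$ for the Euclidean norm, $|x|_\A$ for the distance from $x$ to a set $\A$, and $(x,y)$ for stacked vectors. For matrices, $\He(M)=M+M\tr$, $M_1\oplus M_2$ is block diagonal, and $\bullet$ is a block determined by symmetry. A function is of class $\mathcal{K}$ if it is continuous, strictly increasing, and zero at zero.

\subsection{Preliminaries on Hybrid Systems}
We use the framework of \cite{goebel,cai}. A \emph{hybrid time domain} is a union of consecutive sets $[t_j,t_{j+1}]\times\{j\}$ with $0=t_0\le t_1\le\cdots$, where a last interval may be open on the right. A function on such a domain is a \emph{hybrid arc} if it is locally absolutely continuous in $t$, and a \emph{hybrid input} if it is measurable and locally essentially bounded in $t$. A point $(t,j)$ of the domain is a \emph{jump} if $(t,j+1)$ is also in the domain; a superscript $+$ then denotes evaluation at $(t,j+1)$. We write $j(t)$ for the least $j$ such that $(t,j)$ is in the domain. The norm $\|u\|_\infty$ is the larger of the essential supremum of $|u|$ along flows and its supremum over jumps, and $u\in\mathcal{L}_\infty$ means that this norm is finite.

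An arc $\phi$ and an input $u=(w,\eta)$ with the same domain form a \emph{solution pair} to
\begin{equation}\label{eq:H}
\dot x=f(x,w),\ \ x\in\mathcal{C},\qquad x^+\in G(x,\eta),\ \ x\in\mathcal{D}
\end{equation}
if $\phi(0,0)\in\mathcal{C}\cup\mathcal{D}$, the first two relations hold almost everywhere along flows, and the last two hold at jumps. The pair is \emph{maximal} if it has no proper extension and \emph{complete} if its domain is unbounded. Statements on completeness are understood for inputs that are essentially bounded on bounded time intervals, since an input that blows up in finite time cannot itself be extended.

Finally, a real-valued hybrid arc $v$ with $\dot v\le0$ almost everywhere and $v^+\le v$ at jumps is \emph{nonincreasing}; in particular, $v(t,j)\le v(0,0)$.

\section{Problem Statement and Outline of the Proof}
\label{sec:problem}
\subsection{System Description}
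The plant is
\begin{equation}\label{eq:plant}
\dot z=Az+B\psi(Sz)+Nw,\qquad y=Cz+\eta,
\end{equation}
with state $z\in\R^{n_z}$, disturbance $w\in\R^{n_w}$, and measurement noise $\eta\in\R^{n_y}$. The matrices are constant and $\psi$ is globally Lipschitz with constant $\ell$. The output is measured at times $t_1,t_2,\dots$ such that, for given $0<T_1\le T_2$,
\begin{equation}\label{eq:times}
0\le t_1\le T_2,\qquad T_1\le t_{k+1}-t_k\le T_2\quad\forall k\ge1.
\end{equation}
The observer of \cite{FGST}, with gains $L$ and $H$, is
\begin{equation}\label{eq:observer}
\begin{aligned}
&\dot{\hat z}=A\hat z+B\psi(S\hat z)+L\theta,\quad \dot\theta=H\theta, &&t\ne t_k,\\
&\hat z^+=\hat z,\quad \theta^+=y-C\hat z, &&t=t_k,
\end{aligned}
\end{equation}
and the performance output is $y_p=C_p(z-\hat z)$.

\begin{problem}\label{prob}
Given $\lambda_t,\gamma>0$, find $L$ and $H$ such that, uniformly over the sequences \eqref{eq:times}:
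\begin{itemize}
\item[(P1)] for $w\equiv0$ and $\eta\equiv0$, the set $\{z=\hat z,\ \theta=0\}$ is globally exponentially stable with rate $\lambda_t$;
\item[(P2)] bounded $w$ and $\eta$ produce a bounded error $z-\hat z$;
\item[(P3)] for $\eta\equiv0$, the $\mathcal{L}_2$-gain from $w$ to $y_p$ is at most $\gamma$, with a bias proportional to the initial distance to the set in (P1).
\end{itemize}
\end{problem}

\subsection{Outline of the Proposed Proof}
\label{sec:outline}
For $w\equiv0$, the storage function will decay at rate $2\lambda_t$ between samples and grow by at most some $b\ge0$ at each sample. The worst case is therefore
\begin{equation}\label{eq:scalar}
\dot v=-2\lambda_t v,\qquad v^+=v+b,
\end{equation}
with a jump every $T_1$ units of time. If $\tau$ is the time left until the next jump, then \eqref{eq:scalar} has the periodic solution $b\,e^{2\lambda_t\tau}/(e^{2\lambda_tT_1}-1)$. We subtract this particular solution from the storage function, as one does to make a linear equation homogeneous. To allow for longer sampling intervals, we hold it constant while $\tau\ge T_1$.

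\section{Hybrid Model and Proof of the Main Result}
\label{sec:main}
\subsection{Hybrid Modeling}
\label{sec:model}
Following \cite{FGST}, let $\ep=z-\hat z$, $\tht=C\ep-\theta$, $\xi=(\ep,\tht)$, and $x=(z,\xi,\tau)$. The error system $\mathcal{H}_e$ is \eqref{eq:H} with output $y_p=C_p\ep$ and data
\begin{equation}\label{eq:data}
\begin{aligned}
&f(x,w)=\begin{pmatrix}Az+B\psi(Sz)+Nw\\ \mathcal{F}\xi+\mathcal{Q}\zeta+\mathcal{T}w\\-1\end{pmatrix},\\
&G(x,\eta)=\{(z,\ep,-\eta)\}\times[T_1,T_2],\\
&\mathcal{C}=\R^{2n_z+n_y}\times[0,T_2],\quad
\mathcal{D}=\R^{2n_z+n_y}\times\{0\},
\end{aligned}
\end{equation}
where $\zeta=\psi(Sz)-\psi(S(z-\ep))$,
$\mathcal{Q}=\left(\begin{smallmatrix}B\\CB\end{smallmatrix}\right)$,
$\mathcal{T}=\left(\begin{smallmatrix}N\\CN\end{smallmatrix}\right)$, and
\[
\mathcal{F}=\begin{pmatrix}A-LC&L\\CA-CLC-HC&CL+H\end{pmatrix}.
\]
Solutions remain in $\mathcal{C}$, and their successive jumps are at least $T_1$ apart. Each trajectory of \eqref{eq:plant}--\eqref{eq:observer} becomes a solution pair to $\mathcal{H}_e$ on setting $\tau(t,j)=t_{j+1}-t$ and $u(t,j)=(w(t),\eta(t))$.

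As noted in \cite{FGST}, maximal solution pairs are complete whatever the gains. Indeed, a bounded domain has a last interval. Since $f$ is globally Lipschitz, the solution extends to the right endpoint of that interval, with a value in the closed set $\mathcal{C}$. From there it can flow if $\tau>0$ and jump if $\tau=0$, so the pair is not maximal.

The set to be stabilized is $\A=\{x\in\mathcal{C}\colon\xi=0\}$. Notice that $|x|_\A=|\xi|$ on $\mathcal{C}$.

\begin{definition}
The system $\mathcal{H}_e$ is \emph{exponentially input-to-state stable} (eISS) with respect to $\A$ if its maximal solution pairs are complete and there are $\kappa,\lambda>0$ and $\rho\in\mathcal{K}$ such that
\begin{equation}\label{eq:eiss}
|\phi(t,j)|_\A\le\max\{\kappa e^{-\lambda(t+j)}|\phi(0,0)|_\A,\ \rho(\|u\|_\infty)\}
\end{equation}
on $\dom\phi$ for every solution pair $(\phi,u)$ with $u\in\mathcal{L}_\infty$.
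\end{definition}

\subsection{Sufficient Conditions}
The hypothesis is \cite[Assumption~1]{FGST}.

\begin{assumption}\label{ass}
For the given $\lambda_t,\gamma>0$, there are continuously differentiable functions $V_1,V_2$ and constants $\alpha_1,\alpha_2,\omega_1,\omega_2>0$ such that, with $V(x)=V_1(\ep)+V_2(\tht,\tau)$, for all $x\in\mathcal{C}$ and $w\in\R^{n_w}$:
\begin{itemize}
\item[(A1)] $\alpha_1|\ep|^2\le V_1(\ep)\le\alpha_2|\ep|^2$;
\item[(A2)] $\omega_1|\tht|^2\le V_2(\tht,\tau)\le\omega_2|\tht|^2$;
\item[(A3)] $\langle\nabla V(x),f(x,w)\rangle\le-2\lambda_tV(x)-|C_p\ep|^2+\gamma^2|w|^2$.
\end{itemize}
\end{assumption}

Set $\rho_1=\min\{\alpha_1,\omega_1\}$ and $\rho_2=\max\{\alpha_2,\omega_2\}$, so that $\rho_1|x|_\A^2\le V(x)\le\rho_2|x|_\A^2$ on $\mathcal{C}$. Set also
\[
k_w=\frac{\gamma^2}{2\lambda_t},\qquad k_\eta=\frac{\omega_2}{1-e^{-2\lambda_tT_1}}.
\]

\begin{theorem}[{\cite[Theorem~1]{FGST}}]\label{thm:main}
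Under Assumption~\ref{ass}:
\begin{itemize}
\item[$(i)$] $\mathcal{H}_e$ is eISS with respect to $\A$;
\item[$(ii)$] there is $\alpha>0$ such that, for every solution pair $(\phi,u)$ with $\eta\equiv0$,
\[
\|y_p\|_2\le\alpha|\phi(0,0)|_\A+\gamma\|w\|_2,
\]
where $\|v\|_2^2=\int_{\mathcal{I}}|v(s,j(s))|^2ds$ and $\mathcal{I}$ is the projection of $\dom\phi$ onto ordinary time;
\item[$(iii)$] the observer \eqref{eq:observer} solves Problem~\ref{prob}.
\end{itemize}
\end{theorem}

\begin{proof}
Along a solution pair $(\phi,u)$ with $\|\eta\|_\infty<\infty$, define
\[
W=V-\omega_2\|\eta\|_\infty^2\,\sigma,\qquad
\sigma=\frac{e^{2\lambda_t\min\{\tau,T_1\}}}{e^{2\lambda_tT_1}-1}.
\]
Then $W\le V\le W+k_\eta\|\eta\|_\infty^2$. Along flows, $\dot\sigma$ equals $0$ while $\tau>T_1$ and $-2\lambda_t\sigma$ while $\tau<T_1$. Thus $\dot\sigma\ge-2\lambda_t\sigma$, and (A3) gives, almost everywhere,
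\begin{equation}\label{eq:flow}
\dot W\le-2\lambda_tW-|y_p|^2+\gamma^2|w|^2.
\end{equation}
At a jump, $\ep$ is unchanged and $\tau$ passes from $0$ to $\tau^+\ge T_1$. Thus $\sigma^+=\sigma+1$, and (A2) gives
\begin{equation}\label{eq:jump}
W^+-W=V_2(-\eta,\tau^+)-V_2(\tht,0)-\omega_2\|\eta\|_\infty^2\le0.
\end{equation}

To prove $(i)$, let $u\in\mathcal{L}_\infty$. By \eqref{eq:flow} and \eqref{eq:jump}, the arc $e^{2\lambda_tt}(W-k_w\|w\|_\infty^2)$ is nonincreasing, and hence at most $V(\phi(0,0))$. Since $V\le W+k_\eta\|\eta\|_\infty^2$,
\begin{equation}\label{eq:bound}
\begin{split}
\rho_1|\phi(t,j)|_\A^2\le{}&\rho_2e^{-2\lambda_tt}|\phi(0,0)|_\A^2\\
&+k_w\|w\|_\infty^2+k_\eta\|\eta\|_\infty^2.
\end{split}
\end{equation}
As $(j-1)T_1\le t$, we have $\lambda_tt\ge\lambda(t+j-1)$ for $\lambda=\lambda_tT_1/(1+T_1)$. Bounding a sum of two terms by twice the larger one, we obtain \eqref{eq:eiss} with
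\[
\kappa=e^{\lambda}\sqrt{2\rho_2/\rho_1},\qquad \rho(s)=s\sqrt{2(k_w+k_\eta)/\rho_1}.
\]
Completeness was shown in Section~\ref{sec:model}.

To prove $(ii)$, let $\eta\equiv0$, so that $W=V\ge0$. By \eqref{eq:flow} and \eqref{eq:jump}, the arc $V+\int_0^t(|y_p|^2-\gamma^2|w|^2)\,ds$ is nonincreasing. Hence, for all $t\in\mathcal{I}$,
\[
\int_0^t|y_p|^2ds\le\rho_2|\phi(0,0)|_\A^2+\gamma^2\|w\|_2^2,
\]
which yields $(ii)$ with $\alpha=\sqrt{\rho_2}$.

To prove $(iii)$, view a trajectory of \eqref{eq:plant}--\eqref{eq:observer} as a solution pair, and note that $\xi$ is an invertible linear function of $(z-\hat z,\theta)$. Then \eqref{eq:bound} gives (P1) and (P2), and $(ii)$ gives (P3).
\end{proof}

\begin{remark}
The counterpart of \eqref{eq:bound} in \cite[Eq.~(22)]{FGST} has $e^{2\lambda_tT_1}k_\eta$ in place of $k_\eta$ and is otherwise the same, so the shorter proof loses nothing in the constants. A tighter count in \cite[Lemma~2]{FGST} would also give $k_\eta$. No smaller value follows from the flow and jump inequalities for $V$ alone, because for $b=\omega_2\|\eta\|_\infty^2$ the periodic solution of \eqref{eq:scalar} equals $k_\eta\|\eta\|_\infty^2$ after every jump.
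\end{remark}

\subsection{Construction of the Functions $V_1$ and $V_2$}
In practice, Assumption~\ref{ass} is checked through matrix inequalities. We recall this step so that the whole path to Problem~\ref{prob} is available here. The argument is that of \cite{FGST}, written in block form. For symmetric positive definite $P_1,P_2$ and scalars $\delta,\chi>0$, let $P(\tau)=P_1\oplus e^{\delta\tau}P_2$ and
\begin{align*}
R(\tau)={}&\He(P(\tau)\mathcal{F})+2\lambda_tP(\tau)\\
&+\big((C_p\tr C_p+\chi\ell^2S\tr S)\oplus(-\delta e^{\delta\tau}P_2)\big),\\
\mathcal{M}(\tau)={}&\begin{pmatrix}R(\tau)&P(\tau)\mathcal{T}&P(\tau)\mathcal{Q}\\ \bullet&-\gamma^2I&0\\ \bullet&\bullet&-\chi I\end{pmatrix}.
\end{align*}

\begin{theorem}[{\cite[Theorem~2]{FGST}}]
If $\mathcal{M}(0)$ and $\mathcal{M}(T_2)$ are negative semidefinite, then Assumption~\ref{ass} holds.
\end{theorem}

\begin{proof}
The functions $V_1=\ep\tr P_1\ep$ and $V_2=e^{\delta\tau}\tht\tr P_2\tht$ satisfy (A1) and (A2). Being affine in $e^{\delta\tau}$, the matrix $\mathcal{M}(\tau)$ is negative semidefinite on all of $[0,T_2]$. With $\Psi=(\xi,w,\zeta)$,
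\begin{align*}
0\ge\Psi\tr\mathcal{M}(\tau)\Psi={}&\langle\nabla V,f\rangle+2\lambda_tV+|C_p\ep|^2\\
&-\gamma^2|w|^2+\chi(\ell^2|S\ep|^2-|\zeta|^2).
\end{align*}
The last term is nonnegative by the Lipschitz bound on $\psi$, and (A3) follows.
\end{proof}

\section{Comparison with Existing Arguments}
\label{sec:comparison}
Each of the three earlier approaches, applied to $\mathcal{H}_e$, starts from (A3) and from $V^+\le V+\omega_2|\eta|^2$. They differ from ours in the treatment of the last term.

\emph{Summation.} The proof in \cite{FGST} enumerates the jump times and establishes a variation-of-constants inequality with a convolution integral and a discounted sum. Its Lemma~2 then bounds the age of each past jump from below and sums a geometric series. All of this is replaced by the identity $\sigma^+=\sigma+1$ and the inequality $\dot\sigma\ge-2\lambda_t\sigma$. The content of its Lemma~1 remains, as the sentence following \eqref{eq:bound}.

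\emph{Thresholds.} To argue as in \cite{HLT} or \cite[Proposition~1]{MYL}, one notes that, while $V\ge K\|u\|_\infty^2$, flows contract $V$ at rate $2\lambda_t-\gamma^2/K$ and jumps multiply it by at most $1+\omega_2/K$. One then tunes $K$ to meet a dwell-time condition and treats separately the solutions that fall below the threshold and jump out again. The rate $\lambda_t$ in (P1) must be recovered by a second argument with zero input.

\emph{Rescaling.} In the spirit of \cite{LNT,MYL}, one may use $U=e^{-\mu\tau}V$ with $0<\mu<2\lambda_t$. This gives
\begin{align*}
\dot U&\le-(2\lambda_t-\mu)U+e^{-\mu\tau}(\gamma^2|w|^2-|y_p|^2),\\
U^+&\le e^{-\mu T_1}(U+\omega_2|\eta|^2).
\end{align*}
The noise is still present at jumps, so a summation or an ISS Lyapunov theorem is still required. Moreover, the flow inequality for $U$ yields only the rate $\lambda_t-\mu/2$ and the gain $\gamma e^{\mu T_2/2}$, and one returns to $V$ for (P1) and (P3). In contrast, \eqref{eq:flow} retains both $\lambda_t$ and $\gamma$.

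\section{Conclusion}
We gave a self-contained proof of the main theorem of \cite{FGST} under its original assumptions. Once the worst-case periodic response to the noise is subtracted, the storage function keeps its dissipation inequality and no longer increases at jumps. Exponential ISS, the decay rate, and the $\mathcal{L}_2$-gain then follow from two nonincreasing quantities.

\end{document}
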